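\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\dtrue}{d^{\rm true}}
\newcommand{\xiw}{\xi^{\rm w}}
\newcommand{\xib}{\xi^{\rm b}}
\newcommand{\Ftar}{F_{\rm target}}
\newcommand{\Fgate}{F_{\rm gate}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

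\title{Sequential Quadratic Optimization under White Gradient Noise:\\ A Cubic Entropy Law for Worst-Case Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of stochastic gradients needed to find an approximately stationary point of a smooth nonconvex problem with deterministic constraints is characterized in terms of the geometry of the constraints. In the setting considered, a block of variables is confined to a given closed convex set $\Xcal$, and the objective gradient in this block is bounded. The gradient estimates carry noise of bounded variance and, on this block, sub-Gaussian white noise whose total variance can grow with the dimension. The worst case is taken over the objective, the noise, and any further variables and constraints. Stationarity is measured by the length of the exact-gradient sequential quadratic optimization (SQP) step for a fixed merit parameter. For every $\Xcal$, with all problem constants equal to one, the minimax number of samples for a small tolerance $\epsilon$ is shown to be
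\[
 \epsilon^{-4}\Big(1+\sup_{\epsilon\le\delta\le1}\delta^3H(\delta\epsilon)\Big),
\]
up to logarithmic factors and a constant rescaling of $\epsilon$, where $H$ is the local metric entropy of $\Xcal$. When $H(s)$ is of order $s^{-\gamma}$, the exact order is $\epsilon^{-4-\gamma}$ for $\gamma<3$ and $\epsilon^{-1-2\gamma}$ for $\gamma>3$. The upper bound is attained by an SQP method that draws one sample per iteration, although its gradient estimator need not be efficiently computable for a general set. An ordinary moving average is optimal for $\gamma<2$. For every $\gamma>2$ there are polyhedra on which the bias of the SQP direction makes the cost of mini-batching and momentum, with bounded subproblem matrices, grow polynomially with the dimension, while the optimal cost is independent of it.
\end{abstract}

\section{Introduction}\label{sec.introduction}

We study how many stochastic gradients are needed to find an approximately stationary point of a nonconvex objective subject to deterministic inequality and equality constraints, and how this number depends on the constraints. The question matters when the constrained variables are numerous and each coordinate of the gradient is observed with its own error. Examples include optimization over portfolio or mixture weights and over discretized functions subject to shape constraints.

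For nonlinear equality constraints, a sequential quadratic optimization (SQP) method that uses only unbiased gradient estimates of bounded variance was given in~\cite{BCRZ}; see~\cite{ONeillTang} for recent complexity results. Curtis, Robinson, and Zhou~\cite{CRZ} extended the approach to inequality constraints. They observed that the search direction is then a nonlinear projection of the gradient estimate, and hence is biased. They controlled the bias through the nonexpansiveness of the projection, and obtained convergence to stationarity by requiring the total variance $\rho$ of the estimates to vanish. Later work removed this requirement with momentum, both in SQP methods~\cite{GNMN} and in penalty methods~\cite{LMX}, the latter with $\widetilde O(\epsilon^{-4})$ samples under an error bound. A complexity analysis for a method that handles general constraints without a merit function appears in~\cite{GrattonToint}. For convex constraints, $O(\epsilon^{-2}+\rho\epsilon^{-4})$ samples suffice~\cite{GLZ}, and this is optimal already without constraints~\cite{ACDFSW}.

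These results do not say how accurate the gradients must be for a \emph{given} feasible set. If each of $n$ coordinates has noise of variance $\sigma^2$, as in the experiments of~\cite{CRZ}, then $\rho=n\sigma^2$ and the bound just quoted grows linearly with $n$. For linear equalities it is clear what should replace $n$, namely the dimension of the null space. Inequalities need not reduce the dimension at all. They can hide much of the noise, but through the bias they can also turn noise in nearly irrelevant directions into a systematic error in relevant ones. Non-Euclidean methods~\cite{GLZ} exploit some geometries, with a corresponding change in the stationarity measure, and instance-dependent guarantees are known for convex problems~\cite{Khamaru}. We are not aware of a result for nonconvex problems with stochastic gradients that gives matching bounds for every convex set.

The analogous question for a single estimation problem is well understood. The minimax error in estimating a point of a convex set in white noise is determined by local metric entropy~\cite{LeCam,Neykov}. The projection estimator can fail to attain it~\cite{BirgeMassart,Chatterjee}, and such failures are due to bias~\cite{KPR}. Optimization differs in that the gradient changes as the iterates move, so that old samples remain partly useful. We show that this leads to a different law.

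\subsection{Contributions}

Fix a closed convex set $\Xcal\subseteq\R^n$ with local entropy $H$; see~\eqref{eq.H}. We consider all smooth problems in which a block $x$ of the variables lies in $\Xcal$ and $\|\nabla_xf\|\le\kappa$. Other variables and constraints are arbitrary. The noise is the sum of a term of variance at most $\sigma^2$ and a sub-Gaussian term on the block $x$ with variance proxy $\sigma^2$ in every direction. For a fixed merit parameter, let $L$ and $\Delta$ bound the curvature and the initial gap of the merit function. Stationarity is measured, as in~\cite{CRZ}, by the search direction computed with the true gradient. Our main result, Theorem~\ref{th.main}, is that for $\epsilon\le\min\{\kappa,L\Delta/(12\kappa)\}$ the minimax number of samples is
\begin{equation}\label{eq.law}
 \Psi(\epsilon):=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\,\Ecal(\epsilon)\Big),
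 \qquad\text{where}\quad
 \Ecal(\epsilon):=1+\sup_{\epsilon/\kappa\le\delta\le1}\delta^3H(\delta\epsilon/L),
\end{equation}
up to a factor $O(\log^4(2\kappa/\epsilon))$ and a constant rescaling of $\epsilon$. Thus $\Ecal(\epsilon)$ is the quantity that replaces the dimension.

The exponent three can be understood as follows. Useful steps have length $\epsilon/L$. Resolving the features of $\Xcal$ at a scale $\delta$ times that length takes about $\sigma^2\epsilon^{-2}\delta^2H(\delta\epsilon/L)$ samples. The information remains valid for about $1/\delta$ steps, so its cost per step carries a third factor $\delta$.

For entropy of order $s^{-\gamma}$, and with the other constants fixed, we obtain the following picture without logarithmic losses (Corollary~\ref{cor.power} and Propositions~\ref{prop.simple} and~\ref{prop.bias}).
\begin{center}
\begin{tabular}{c|c|l}
 entropy exponent & minimax order & SQP with ordinary gradient averaging\\ \hline
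 $0<\gamma<2$ & $\epsilon^{-4-\gamma}$ & is optimal\\
 $2<\gamma<3$ & $\epsilon^{-4-\gamma}$ & can need $\Omega(n^{1-2/\gamma})$ samples for a fixed $\epsilon$\\
 $\gamma>3$ & $\epsilon^{-1-2\gamma}$ & can need $\Omega(n^{1-2/\gamma})$ samples for a fixed $\epsilon$
\end{tabular}
\end{center}
The negative entries concern deterministic averaging weights and bounded subproblem matrices. They show that mini-batching and momentum do not always remove the bias identified in~\cite{CRZ} at the optimal cost. As further examples, the minimax order is $\epsilon^{-5}$ for bounded monotone vectors and $\epsilon^{-6}\log n$ for a high-dimensional simplex.

Two qualifications apply throughout. First, we count samples and not arithmetic. The general gradient estimator uses nets of $\Xcal$, which may be exponentially large; Proposition~\ref{prop.simple} gives inexpensive substitutes in two cases. Second, the lower bound holds for all randomized algorithms, but its instances use many variables besides $x$ and state-dependent noise of bounded variance. For the terms in~\eqref{eq.law} with $\delta<1$, they also use linear equality constraints. The term $\delta=1$, which determines the rate for $\gamma<3$, needs no constraint other than $x\in\Xcal$.

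Our algorithm combines Fletcher's $\ell_1$ subproblem~\cite{Fletcher}, gradient averaging with damped steps~\cite{GRW,GNMN}, and Dudley's chaining~\cite{Dudley}. Balancing drift against noise within one averaging window is familiar from nonstationary optimization~\cite{BGZ}. The new step is to use a different window at each level of the chain. The lower bound borrows sequentially hidden directions and a soft projection from~\cite{CDHS}, and a randomly withheld gradient term from~\cite{ACDFSW}. Its new feature is that every stage poses a fresh estimation problem on the same small piece of $\Xcal$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced norms, $\Ball(x,s)$ for a closed ball, $\Ncal_\Zcal(z)$ for the normal cone of a convex set $\Zcal$, and $t_+:=\max\{t,0\}$. A set is \emph{$s$-separated} if any two of its points are at distance greater than $s$. The blocks of $g\in\R^n\times\R^q$ are $g^x$ and $g^y$. A constant is \emph{absolute} if it depends on no parameter, set, or dimension.

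\subsection{Organization}

Section~\ref{sec.setting} defines the problem class and Section~\ref{sec.algorithm} states the algorithm. Section~\ref{sec.analysis} proves the upper and lower bounds. Section~\ref{sec.examples} treats specific feasible sets, including those on which ordinary averaging fails, and Section~\ref{sec.conclusion} concludes.

\section{Setting}\label{sec.setting}

Let $\Xcal\subseteq\R^n$ be nonempty, closed, and convex, and let $L,\Delta,\kappa,\sigma$ be positive. We consider problems
\begin{equation}\label{prob.opt}
 \min_{z=(x,y)\in\R^n\times\R^q}\ f(z)\quad\text{s.t.}\quad c(z)=0\ \ \text{and}\ \ z\in\Zcal,
\end{equation}
where $\Zcal\subseteq\Xcal\times\R^q$ is closed and convex, and $f$ and the vector function $c$ are continuously differentiable. The block $y$ and the function $c$ may be absent. The formulation in~\cite{CRZ} has $\Zcal=\Xcal=\R^n_{\ge0}$. Nonlinear inequalities can be included by placing slack variables in $y$. A starting point $z_1\in\Zcal$ and a merit parameter $\tau>0$ are given, and the merit function is $\phi:=f+\tau^{-1}\|c\|_1$.

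\begin{assumption}\label{ass.prob}
One has $\phi(z_1)-\inf_\Zcal\phi\le\Delta$. There are $L_f,\Gamma\ge0$ with $L_f+\Gamma/\tau\le L$ such that, for all $z,\bar z\in\Zcal$ and all $d$,
\[
 \|\nabla_xf(z)\|\le\kappa,\qquad \|\nabla f(z)-\nabla f(\bar z)\|\le L_f\|z-\bar z\|,\qquad
 \|(\nabla c(z)-\nabla c(\bar z))^Td\|_1\le\Gamma\|z-\bar z\|\|d\|.
\]
\end{assumption}

\begin{assumption}\label{ass.g}
A query at $z$ returns a sample $g=\nabla f(z)+(\xiw,0)+\xib$, where $\xiw\in\R^n$ and $\xib\in\R^{n+q}$. Conditioned on the query and everything that precedes it, both noise terms have mean zero, and
\[
 \E[\exp(v^T\xiw)]\le\exp(\tfrac12\sigma^2\|v\|^2)\ \ \text{for all }v\in\R^n,\qquad \E[\|\xib\|^2]\le\sigma^2 .
\]
\end{assumption}

The usual bounded-variance model is the case $\xiw=0$. Assumption~\ref{ass.g} also allows $\xiw$ to be Gaussian with covariance $\sigma^2I$, and we refer to $\xiw$ as the white part of the noise.

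For $z\in\Zcal$ and $g\in\R^{n+q}$, let $l_z(d):=\tau^{-1}(\|c(z)+\nabla c(z)^Td\|_1-\|c(z)\|_1)$ and define the search direction
\begin{equation}\label{prob.d}
 d(z,g):=\argmin_{d\,:\,z+d\in\Zcal}\ g^Td+l_z(d)+\tfrac L2\|d\|^2 .
\end{equation}
This subproblem is feasible and strongly convex, and it is equivalent to a quadratic program when $\Zcal$ is polyhedral. Our stationarity measure is
\[
 \chi(z):=L\|\dtrue(z)\|,\qquad\text{where}\quad \dtrue(z):=d(z,\nabla f(z)).
\]
Lemma~\ref{lem.measure} relates it to the Karush--Kuhn--Tucker (KKT) conditions.

An algorithm knows $(\Xcal,\Zcal,c,\tau,z_1)$ and $(L,\Delta,\kappa,\sigma)$, and learns about $f$ only through samples. It may be randomized and may query anywhere. We let $N^*(\Xcal,\epsilon)$ be the least $N$ for which some algorithm, using at most $N$ samples, returns $z\in\Zcal$ with $\E[\chi(z)]\le\epsilon$ on every instance that satisfies Assumptions~\ref{ass.prob} and~\ref{ass.g}. Here $q$, $\Zcal$, $c$, $\tau$, $z_1$, $f$, and the noise all vary with the instance.

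The \emph{local entropy} of $\Xcal$ at scale $s>0$ is
\begin{equation}\label{eq.H}
 H(s):=\max\{\log|P| : P\subseteq\Xcal\cap\Ball(x,s)\text{ is $(s/2)$-separated},\ x\in\Xcal\}.
\end{equation}
A comparison of volumes gives $H(s)\le\dim(\Xcal)\log5$. Throughout, the tolerance satisfies
\begin{equation}\label{eq.range}
 0<\epsilon\le\min\Big\{\kappa,\frac{L\Delta}{12\kappa}\Big\},
\end{equation}
and we put
\[
 r:=\epsilon/L,\qquad T:=L\Delta/\epsilon^2,\qquad J:=\lfloor\log_2(\kappa/\epsilon)\rfloor .
\]
Note that $2^J\le\kappa/\epsilon\le T/12$.

\section{Algorithm}\label{sec.algorithm}

The algorithm keeps $J+1$ moving averages of its samples. Short windows estimate the action of the gradient on coarse displacements within $\Xcal$, and long windows estimate its action on fine displacements. The averages are reconciled into one vector, which is passed to subproblem~\eqref{prob.d}.

For $j\ge0$, let $s_j:=2^{-j}r$ and let $\Tcal_j$ be a maximal $s_j$-separated subset of $\Xcal$. Every point of $\Xcal$ is then within $s_j$ of a point of $\Tcal_j$. With $\Tcal_{-1}:=\Tcal_0$, define for $x\in\Xcal$ a finite set of \emph{links} and a seminorm by
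\begin{align*}
 \Vcal_j(x)&:=\{a-a' : a\in\Tcal_j\cap\Ball(x,2r),\ a'\in\Tcal_{j-1}\cap\Ball(x,2r),\ \|a-a'\|\le3s_j\},\\
 |e|_{j,x}&:=\max\{|v^Te| : v\in\Vcal_j(x)\}.
\end{align*}
The remaining parameters are
\begin{equation}\label{eq.parameters}
 h_j:=1+\sum_{l=0}^{2j+2}H(2^ls_j),\qquad
 \Ical:=\sum_{j=0}^J2^{-j}h_j^{1/3},\qquad
 b:=\Big\lceil\frac{\sigma^2\Ical^3}{\epsilon^2}\Big\rceil,\qquad
 w_j:=\Big\lceil\frac{b\,h_j^{1/3}}{\Ical}\Big\rceil .
\end{equation}
The sum $\Ical$ resembles Dudley's entropy sum, with a cube root in place of the square root.

\begin{algorithm}[ht]
\caption{Stochastic SQP with multiscale averaging}\label{alg.sqp}
\begin{algorithmic}[1]
\Require $z_1=(x_1,y_1)\in\Zcal$; the parameters~\eqref{eq.parameters}; $K:=b\lceil T\rceil$
\For{$k=1,\dots,K$}
 \State draw one sample $g_k$ at $z_k=(x_k,y_k)$
 \State for $j=0,\dots,J$, let $\bar g_{k,j}$ be the mean of the last $w_{k,j}:=\min\{k,w_j\}$ samples
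 \State let $m_k^x$ be the least-norm minimizer of $\sum_{j=0}^J|m-\bar g^x_{k,j}|_{j,x_k}$ over $m\in\Ball(0,\kappa)$
 \State set $m_k\gets(m_k^x,\bar g_{k,0}^y)$ and compute $d_k\gets d(z_k,m_k)$ by solving~\eqref{prob.d}
 \State set $\alpha_k\gets r/(b\max\{r,\|d_k\|\})$ and $z_{k+1}\gets z_k+\alpha_kd_k$
\EndFor
\State \Return an iterate chosen uniformly at random from $z_1,\dots,z_K$
\end{algorithmic}
\end{algorithm}

Since $\alpha_k\in(0,1]$, all iterates of Algorithm~\ref{alg.sqp} lie in $\Zcal$. Every step has length at most $r/b$.

\section{Analysis}\label{sec.analysis}

We first identify the part of the gradient error that affects the subproblem, and bound the progress of any run in terms of it. We then bound this error in expectation, which gives the upper bound. The lower bound and the main theorem follow. The section ends with two cases in which no nets are needed.

\subsection{Subproblems and Stationarity Measures}

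Our first lemma explains what a small value of $\chi$ means.

\begin{lemma}\label{lem.measure}
Suppose that Assumption~\ref{ass.prob} holds. Let $z\in\Zcal$ and $\hat z:=z+\dtrue(z)$. There is $\lambda$ with $\|\lambda\|_\infty\le1/\tau$ and
\[
 \dist\big(0,\nabla f(\hat z)+\nabla c(\hat z)\lambda+\Ncal_\Zcal(\hat z)\big)\le2\chi(z).
\]
If $\|\lambda\|_\infty<1/\tau$, then $c(z)+\nabla c(z)^T\dtrue(z)=0$ and $\|c(\hat z)\|_1\le\tau\chi(z)^2/(2L)$.
\end{lemma}
\begin{proof}
Write $d=\dtrue(z)$. Optimality in~\eqref{prob.d} gives $0\in\nabla f(z)+Ld+\nabla c(z)\lambda+\Ncal_\Zcal(\hat z)$, where $\tau\lambda$ is a subgradient of $\|\cdot\|_1$ at $c(z)+\nabla c(z)^Td$. Moving from $z$ to $\hat z$ changes $\nabla f+\nabla c\,\lambda$ by at most $L\|d\|$, which proves the first claim. If $\|\tau\lambda\|_\infty<1$, then $c(z)+\nabla c(z)^Td=0$, and so $\|c(\hat z)\|_1\le\frac12\Gamma\|d\|^2\le\frac12\tau L\|d\|^2$.
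\end{proof}

Thus, if $c$ is absent or $1/\tau$ exceeds the multipliers, a point with small $\chi$ is close to an approximate KKT point. Otherwise $\chi$ measures stationarity of the merit function only.

In place of the full error $\|g-\nabla f(z)\|$, we use the error along short feasible steps,
\[
 \eta(z,g):=r^{-1}\max\{|(g-\nabla f(z))^Td| : z+d\in\Zcal,\ \|d\|\le r\}.
\]
Since $\Zcal$ is convex, longer steps can be scaled down, and hence
\begin{equation}\label{eq.eta}
 |(g-\nabla f(z))^Td|\le\eta(z,g)\max\{r,\|d\|\}\quad\text{whenever }z+d\in\Zcal .
\end{equation}

\begin{lemma}\label{lem.perturbation}
For all $z\in\Zcal$ and all $g$, one has $\chi(z)\le2L\|d(z,g)\|+\epsilon+\frac32\eta(z,g)$.
\end{lemma}
\begin{proof}
Write $d=d(z,g)$, $\dtrue=\dtrue(z)$, and $\eta=\eta(z,g)$. Adding the strong convexity inequalities at the minimizers of the two subproblems and using~\eqref{eq.eta} gives
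\[
 L\|d-\dtrue\|^2\le(\nabla f(z)-g)^T(d-\dtrue)\le\eta\,(2r+2\|d\|+\|d-\dtrue\|).
\]
So $t:=L\|d-\dtrue\|$ satisfies $t^2\le\eta t+2\eta(\epsilon+L\|d\|)$. It follows that
\[
 t\le\eta+\sqrt{2\eta(\epsilon+L\|d\|)}\le\tfrac32\eta+\epsilon+L\|d\|,
\]
and the claim follows from $\chi(z)\le L\|d\|+t$.
\end{proof}

\subsection{General Algorithm Behavior}

The next lemma holds in every run, for any integer $b\ge1$ and any vectors $m_k$. We write $\eta_k:=\eta(z_k,m_k)$ and $\bar\eta:=K^{-1}\sum_{k=1}^K\eta_k$.

\begin{lemma}\label{lem.descent}
Suppose that Assumption~\ref{ass.prob} holds. Then $K^{-1}\sum_{k=1}^K\chi(z_k)\le7\epsilon+\frac{11}2\bar\eta$.
\end{lemma}
\begin{proof}
Comparing $d_k$ with $0$ in the strongly convex problem~\eqref{prob.d} gives $m_k^Td_k+l_{z_k}(d_k)\le-L\|d_k\|^2$. Assumption~\ref{ass.prob}, the convexity of $l_{z_k}$, the bound $\alpha_k\le1$, and~\eqref{eq.eta} then give
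\begin{align*}
 \phi(z_{k+1})-\phi(z_k)&\le\alpha_k\big(\nabla f(z_k)^Td_k+l_{z_k}(d_k)\big)+\tfrac L2\alpha_k^2\|d_k\|^2\\
 &\le-\tfrac L2\alpha_k\|d_k\|^2+\tfrac rb\eta_k\ \le\ -\tfrac r{2b}(L\|d_k\|-\epsilon)+\tfrac rb\eta_k .
\end{align*}
Summing over $k$ and using $2b\Delta/(rK)\le2\epsilon$ yields $K^{-1}\sum_kL\|d_k\|\le3\epsilon+2\bar\eta$. Now apply Lemma~\ref{lem.perturbation}.
\end{proof}

We also need three facts about the geometry of $\Xcal$.

\begin{lemma}\label{lem.geometry}
Let $x\in\Xcal$.
\begin{enumerate}
\item[(a)] The function $H$ is nonincreasing.
\item[(b)] Every $s_j$-separated subset of $\Xcal\cap\Ball(x,2^{j+2}r)$ has at most $\exp(h_j-1)$ points.
\item[(c)] For all $x'\in\Xcal\cap\Ball(x,r)$, $e\in\R^n$, and integers $i\ge0$, one has $|e^T(x'-x)|\le2\sum_{j=0}^i|e|_{j,x}+2s_i\|e\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), shrink a set $P$ in~\eqref{eq.H} toward the center of its ball. By convexity it stays in $\Xcal$.

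For (b), a maximal separated set is a cover. So the part of $\Xcal$ in a ball of radius $s$ centered in $\Xcal$ is covered by at most $\exp(H(s))$ balls of radius $s/2$ centered in $\Xcal$. Apply this successively with $s=2^ls_j$ for $l=2j+2,\dots,0$. Each resulting ball has radius $s_j/2$ and contains at most one point of an $s_j$-separated set.

For (c), choose $a_j,a_j'\in\Tcal_j$ within $s_j$ of $x$ and $x'$, respectively. All these points lie in $\Ball(x,2r)$. One has $a_0'-a_0\in\Vcal_0(x)$, and both $a_j-a_{j-1}$ and $a_j'-a_{j-1}'$ lie in $\Vcal_j(x)$ for $j\ge1$. Telescoping gives $|e^T(a_i'-a_i)|\le2\sum_{j\le i}|e|_{j,x}$, and $a_i'-a_i$ is within $2s_i$ of $x'-x$.
\end{proof}

\subsection{Convergence Guarantees}

We now show that multiscale averaging keeps $\bar\eta$ of order $\epsilon$.

\begin{lemma}\label{lem.estimator}
Suppose that Assumptions~\ref{ass.prob} and~\ref{ass.g} and condition~\eqref{eq.range} hold. Then Algorithm~\ref{alg.sqp} has $\E[\bar\eta]\le132\epsilon$.
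\end{lemma}
\begin{proof}
Put $t_j:=h_j^{1/3}/\Ical$. By~\eqref{eq.parameters} and $2^J\le T$, for $0\le j\le J$,
\begin{equation}\label{eq.balance}
 \sum_{i=0}^Js_it_i=r,\qquad t_j\le2^j,\qquad w_j\le2^jb\le K,\qquad \sigma\sqrt{h_j/w_j}\le\epsilon t_j .
\end{equation}
Since $w_j\le K$, one also has
\begin{equation}\label{eq.startup}
 \frac1K\sum_{k=1}^Kw_{k,j}^{-1/2}\le w_j^{-1/2}+2K^{-1/2}\le3w_j^{-1/2}.
\end{equation}

Fix $k$ and $j$. Every iterate in the window that defines $\bar g_{k,j}$ is within $(w_j-1)r/b\le t_jr$ of $z_k$. Therefore $\bar g_{k,j}-\nabla f(z_k)$ is the sum of a drift term of norm at most $\epsilon t_j$ and the window means $(\bar\xi^{\rm w},0)$ and $\bar\xi^{\rm b}$ of the two noise terms. Orthogonality of martingale differences gives $\E[\|\bar\xi^{\rm b}\|]\le\sigma w_{k,j}^{-1/2}$.

To treat the white part, let $k_0$ be the first index of the window and condition on the history before $g_{k_0}$ is drawn. Since $\|x_k-x_{k_0}\|\le2^jr$, the set $\Vcal_j(x_k)$ is contained in the set obtained by replacing $\Ball(x_k,2r)$ with $\Ball(x_{k_0},2^{j+2}r)$ in its definition. This larger set is fixed by the conditioning. Both $\Tcal_j$ and $\Tcal_{j-1}$ are $s_j$-separated, so by Lemma~\ref{lem.geometry}(b) it has at most $\exp(2h_j-2)$ elements. For each of its elements $v$, the variable $v^T\bar\xi^{\rm w}$ is sub-Gaussian with variance proxy $9s_j^2\sigma^2/w_{k,j}$. The expected largest absolute value of $M$ sub-Gaussian variables with proxy $\varsigma^2$ is at most $\varsigma\sqrt{2\log(2M)}$. Hence
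\begin{equation}\label{eq.white}
 \E\big[|\bar\xi^{\rm w}|_{j,x_k}\big]\le6s_j\sigma\sqrt{h_j/w_{k,j}} .
\end{equation}

Let $U_k:=\sum_{j=0}^J|\bar g^x_{k,j}-\nabla_xf(z_k)|_{j,x_k}$. The bounds above, together with $|e|_{j,x}\le3s_j\|e\|$ and $h_j\ge1$, give
\[
 \E[U_k]\le\sum_{j=0}^J\Big(3s_j\epsilon t_j+9s_j\sigma\sqrt{h_j/w_{k,j}}\Big).
\]
By~\eqref{eq.balance} and~\eqref{eq.startup}, $K^{-1}\sum_k\E[U_k]\le30r\epsilon$.

The vector $\nabla_xf(z_k)$ is feasible in the problem that defines $m_k^x$. By the triangle inequality, $e:=m_k^x-\nabla_xf(z_k)$ thus satisfies $\sum_{j\le J}|e|_{j,x_k}\le2U_k$ and $\|e\|\le2\kappa$. Lemma~\ref{lem.geometry}(c) with $i=J$ and the bound $\kappa s_J\le2r\epsilon$ give
\[
 \eta_k\le4U_k/r+8\epsilon+\|\bar g_{k,0}^y-\nabla_yf(z_k)\| .
\]
The last term has expectation at most $\epsilon+\sigma w_{k,0}^{-1/2}$, and the average of this over $k$ is at most $4\epsilon$. The total is $(120+8+4)\epsilon$.
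\end{proof}

\begin{theorem}\label{th.upper}
Suppose that Assumptions~\ref{ass.prob} and~\ref{ass.g} and condition~\eqref{eq.range} hold. The output $z$ of Algorithm~\ref{alg.sqp} satisfies $\E[\chi(z)]\le733\epsilon$, and the number of samples is
\[
 K\le2T\big(1+\sigma^2\Ical^3/\epsilon^2\big)\le6(J+1)^4\,\Psi(\epsilon).
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem.descent} and~\ref{lem.estimator}. The first bound on $K$ follows from its definition. By Lemma~\ref{lem.geometry}(a), $h_j\le1+(2j+3)H(s_j)$. For $j\le J$ one has $2^{-j}\in[\epsilon/\kappa,1]$, so $8^{-j}h_j\le(2J+3)\Ecal(\epsilon)$. Therefore $\Ical^3\le3(J+1)^4\Ecal(\epsilon)$.
\end{proof}

\subsection{Lower Bound}\label{sec.lower}

We construct a problem with $S$ stages. In stage $t$, the algorithm must locate a hidden target in a small piece of $\Xcal$. Doing so reveals a hidden direction in a separate block of variables, and moving along this direction slowly replaces the target with the next one.

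We work first in normalized units. Let $R\ge1$, and let $\Xcal'\subseteq\R^n$ be closed and convex with $0\in\Xcal'$. Let $P\subseteq\Ball(0,1)$ be a nonempty $\frac12$-separated set with $p/R\in\Xcal'$ for all $p\in P$. The variables are $z=(x,u,v_1,\dots,v_S)$ with $x,u\in\R^n$ and $v_t\in\R^\nu$, and the feasible set is
\[
 \Zcal':=\{z : x\in\Xcal',\ u=Rx\}.
\]
The hidden data are targets $p_1,\dots,p_S\in P$ and standard basis vectors $e_1,\dots,e_S$ of $\R^\nu$, with repetitions allowed.

We use the following auxiliary functions.
\begin{itemize}
\item $\psi(v):=\varrho(\|v\|)v/\|v\|$ with $\psi(0):=0$, where $\varrho$ is smooth, $\varrho(s)=s$ on $[0,7]$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[8,\infty)$. Thus $\psi$ is $1$-Lipschitz, is the identity on $\Ball(0,7)$, and has $\|\psi\|\le8$.
\item $\Lambda:\R^n\to[0,1]$ is smooth and radial, equals $1$ on $\Ball(0,\frac18)$, and vanishes outside $\Ball(0,\frac14)$.
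\item $\vartheta:\R\to[0,\pi/2]$ is smooth, equals $0$ on $(-\infty,2]$, and equals $\pi/2$ on $[3,\infty)$.
\item $D:\R\to\R$ is smooth with $0\le D'\le1$ and $|D''|\le4$. It vanishes on $[-\frac12,\frac12]$, has $D'=1$ on $(-\infty,-1]\cup[1,3R]$, and is constant on $[3R+1,\infty)$. Thus $D\le4R$.
\item $\Omega(u):=\frac12\|u\|^2$ if $\|u\|\le2$, and $\Omega(u):=2\|u\|-2$ otherwise.
\end{itemize}
The profiles of $\psi$, $\Lambda$, and $\vartheta$ are fixed, so their first two derivatives are bounded by absolute constants. Put
\[
 a_t:=R\,e_t^T\psi(v_t/R),\qquad\theta_t:=\vartheta(a_t/R),\qquad\omega_t:=\cos^2\theta_t\prod_{s<t}\sin^2\theta_s .
\]
The $1$-Lipschitz function $a_t$ measures progress in stage $t$, and the weights $\omega_t$ select the first unfinished stage. With absolute constants $A$ and $B$ fixed below, the objective is
\begin{gather*}
 F:=A\,\Omega(u)+\Ftar+\Fgate+B\sum_{t=1}^S\Big(2(\|v_t\|-6R)_+^2-D(a_t)\Big),\\
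 \Ftar:=-AR^2\sum_{t=1}^S\omega_t\,p_t^T\psi(x/R),\qquad
 \Fgate:=-4\sum_{t=1}^S\omega_t\,\Lambda(u-p_t)\sin a_t .
\end{gather*}

Although all stages share $x$ and $u$, the curvature of $F$ does not grow with $S$.

\begin{lemma}\label{lem.smooth}
As a function of $\theta\in\R^S$, the vector $\omega$ has $\|\omega\|_1\le1$. Its first and second derivatives along a unit vector have $\ell_1$-norms at most $2$ and $6$. Moreover, there is an absolute constant $C_1\ge1$ such that, for any $A>0$ and any $p_t\in\Ball(0,1)$, at every point,
\[
 \|\nabla_x\Ftar\|\le AR,\quad\|\nabla\Ftar\|\le C_1AR,\quad\|\nabla^2\Ftar\|\le C_1A,\quad\|\nabla\Fgate\|\le C_1,\quad\|\nabla^2\Fgate\|\le C_1 .
\]
\end{lemma}
\begin{proof}
Consider the unit vector $\Phi(\theta):=\bigotimes_{t=1}^S(\cos\theta_t,\sin\theta_t)$. The weight $\omega_t$ is the sum of the squares of those entries of $\Phi$ whose first cosine factor is in position $t$. These groups of entries are disjoint, so $\|\omega\|_1\le1$. The vectors $\Phi$, $\partial_t\Phi$, and $\partial_s\partial_t\Phi$ for $s<t$ are orthonormal, and $\partial_t^2\Phi=-\Phi$. Along a unit vector $h$ one therefore has $\|\Phi'\|=1$ and $\|\Phi''\|^2=1+4\sum_{s<t}h_s^2h_t^2\le3$. By the Cauchy--Schwarz inequality, $\|\omega'\|_1\le2$ and $\|\omega''\|_1\le2+2\sqrt3\le6$.

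Each $\theta_t$ is a function of $v_t/R$ alone, with first two derivatives bounded by an absolute constant. By the chain rule, $\omega$ has first and second directional derivatives bounded in $\ell_1$ by an absolute constant as a function of $(v_1,\dots,v_S)/R$. Since $R\ge1$, the same holds as a function of $(v_1,\dots,v_S)$. By the product rule, a sum $\sum_t\omega_tG_t$ has bounded gradient and Hessian whenever the functions $G_t$ and their first two derivatives are uniformly bounded. This applies to $\Fgate$ as a function of $z$, and to $\Ftar/(AR^2)$ as a function of $z/R$. The bound on $\nabla_x\Ftar$ follows directly from $\|\omega\|_1\le1$ and the fact that $\psi$ is $1$-Lipschitz.
\end{proof}

We now fix
\[
 A:=8(C_1+2),\qquad C_2:=2\|\vartheta'\|_\infty(2A+4)+4,\qquad B:=C_2+2 .
\]
On $\Zcal'$ one has $|\Ftar|\le A\|u\|$. Since $\Omega(u)-\|u\|\ge-\frac12$, it follows that $F\ge-\frac A2-4-4BRS$ there. Also $F(0)=0$, and the last sum in $F$ is separable across the blocks $v_t$. So there is an absolute constant $\ell\ge4A$ such that
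\begin{equation}\label{eq.ell}
 \nabla F\text{ is $(\ell/2)$-Lipschitz}\qquad\text{and}\qquad F(0)-\inf_{\Zcal'}F\le\ell RS .
\end{equation}

Next we show that a point can be nearly stationary only if all stages are finished.

\begin{lemma}\label{lem.landscape}
If $z\in\Zcal'$ satisfies $\nabla F(z)^T(z'-z)\ge-\|z'-z\|$ for all $z'\in\Zcal'$, then $a_t>3R$ for all $t$.
\end{lemma}
\begin{proof}
The hypothesis gives $\|\nabla_{v_t}F\|\le1$ for all $t$. For $p\in P\cup\{0\}$, let $\partial_pF$ be the derivative of $F$ along the feasible displacement that changes $u$ by $p-u$ and $x$ by $(p-u)/R$. The hypothesis also gives $\partial_pF\ge-\sqrt2\|p-u\|$.

If $\|u\|\ge2$, then $\partial_0F\le(-2A+A+C_1)\|u\|<-\sqrt2\|u\|$. Hence $\|u\|<2$.

Regard $a_t$ as an independent variable and put $\lambda_t:=-\partial F/\partial a_t$. By Lemma~\ref{lem.smooth} and $\|u\|<2$, one has $|\lambda_t-BD'(a_t)|\le C_2$, and so $|\lambda_t|\le2B$. Moreover,
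\[
 \nabla_{v_t}F=-\lambda_t\nabla_{v_t}a_t+\mu_t\,v_t/\|v_t\|,\qquad\mu_t:=4B(\|v_t\|-6R)_+,
\]
where the second term is omitted if $\mu_t=0$. If $\|v_t\|\ge7R$, this vector has norm at least $2B>1$. Hence $\|v_t\|<7R$, so that $a_t=e_t^Tv_t$ and $\nabla_{v_t}a_t=e_t$. If $a_t\le3R$, then either $\mu_t=0$ or $e_t^Tv_t/\|v_t\|\le\frac12$. If in addition $\lambda_t\ge0$, then $1\ge\|\nabla_{v_t}F\|^2\ge\lambda_t^2-\lambda_t\mu_t+\mu_t^2\ge\frac34\lambda_t^2$. We conclude that
\begin{equation}\label{eq.force}
 a_t\le3R\quad\Longrightarrow\quad\lambda_t<2 .
\end{equation}
Wherever $D'(a_t)=1$, one has $\lambda_t\ge B-C_2=2$. By~\eqref{eq.force}, every $a_t$ therefore lies in $(-1,1)\cup(3R,\infty)$.

Suppose that some $a_t$ lies in $(-1,1)$, and take the first such $t$. Near $z$, one has $\omega_t=1$, all other weights vanish, and $\Ftar=-AR\,p_t^Tx$. Thus
\[
 -\sqrt2\|p_t-u\|\le\partial_{p_t}F\le-A\|p_t-u\|^2+C_1\|p_t-u\|,
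\]
which gives $\|u-p_t\|<\frac18$. Then $\Lambda(u-p_t)=1$ and $\lambda_t=BD'(a_t)+4\cos a_t\ge4\cos1>2$. This contradicts~\eqref{eq.force}.
\end{proof}

We turn to the samples. Fix $\bar\sigma>0$ and let $\rho_0:=\min\{1,4C_1^2/\bar\sigma^2\}$. Let $t(z)$ be the first index with $\theta_t=0$, and let $\mathbf n(z)$ be the unit vector along $\nabla\omega_{t(z)}(z)$. Set $\mathbf n(z):=0$ if there is no such index or if this gradient vanishes. A query at $z$ returns
\begin{equation}\label{eq.oracle}
 G:=\nabla F(z)+\bar\sigma(\Xi,0)+\Big[\tfrac12\bar\sigma\,\Xi_0\,\mathbf n(z)+(\zeta/\rho_0-1)\nabla\Fgate(z)\Big].
\end{equation}
Here $\Xi\in\R^n$ and $\Xi_0\in\R$ are standard Gaussian and $\zeta$ is Bernoulli with mean $\rho_0$, all drawn independently at each query. The bracket has mean zero and second moment at most $\bar\sigma^2/2$. Its first term masks the information about the current target that is carried by the derivatives of the weights.

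\begin{lemma}\label{lem.information}
There is an absolute constant $C_3$ with the following property. Suppose that $S\ge12$,
\[
 N\le C_3^{-1}S\big(1+\bar\sigma^2+\bar\sigma^2R^{-2}\log|P|\big),\qquad\text{and}\qquad\nu\ge1024R^2S(N+1).
\]
Draw all $p_t$ and $e_t$ independently and uniformly. Then the output of any algorithm that makes $N$ queries to~\eqref{eq.oracle} has $|a_S|<\frac12$ with probability at least $\frac12$.
\end{lemma}
\begin{proof}
Treat the output as query $N+1$, and let the algorithm continue querying arbitrarily afterward.

\emph{An idealized process.} Call $z$ \emph{$t$-blind} if $|a_s|<\frac12$ for all $s\ge t$. Near such a point, $D(a_s)=0$ for $s\ge t$, $\omega_s=0$ for $s>t$, and $\omega_t=W_t:=\prod_{s<t}\sin^2\theta_s$. Let $\tilde z$ denote $z$ with $v_t,\dots,v_S$ set to zero. At a $t$-blind point $\mathbf n(z)=\mathbf n(\tilde z)$, and~\eqref{eq.oracle} takes the form
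\begin{equation}\label{eq.ideal}
 G=G_{<t}(z,\zeta)+Y_t(z,p_t)+\bar\sigma(\Xi,0)+\tfrac12\bar\sigma\,\Xi_0\,\mathbf n(\tilde z)-\frac{4\zeta}{\rho_0}\nabla\big[W_t\Lambda(u-p_t)\sin a_t\big],
\end{equation}
where $Y_t(z,p):=-AR^2\nabla[W_t\,p^T\psi(x/R)]$. The term $G_{<t}$ collects the contributions of $\Omega$, of the terms $(\|v_s\|-6R)_+^2$, and of the remaining summands with index below $t$.

The right side of~\eqref{eq.ideal} is defined for every $z$, and it has three properties.
\begin{enumerate}
\item[(i)] The maps $G_{<t}$, $Y_t$, and $z\mapsto\mathbf n(\tilde z)$ involve only the hidden data with index below $t$.
\item[(ii)] The vector $Y_t(z,p)$ lies in the orthogonal sum of the $x$-block and the span of $\mathbf n(\tilde z)$. Indeed, if $t(\tilde z)<t$ then $\nabla W_t=0$, and otherwise $\nabla W_t$ is a multiple of $\mathbf n(\tilde z)$. Also $\|Y_t\|\le C_1AR$, by Lemma~\ref{lem.smooth} applied at $\tilde z$ with all other targets set to zero.
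\item[(iii)] The last term vanishes unless $\zeta=1$ and $\|u-p_t\|\le\frac14$. We call this event a \emph{hit}.
\end{enumerate}
The idealized process keeps a counter $t$, initially $1$. It answers every query by~\eqref{eq.ideal}, blind or not, and increases the counter after each hit. It ends when the counter exceeds $S$. With the same random variables, it agrees with the true process as long as every query is $t$-blind for the current counter $t\le S$.

In the idealized process, $e_s$ has not been used when a query is chosen with the counter at most $s$. The vector $R\psi(v_s/R)$ has norm at most $8R$, so at most $256R^2$ of its coordinates have magnitude at least $\frac12$. By a union bound, the probability that one of the first $N+1$ queries is not blind for the current counter is at most $256R^2S(N+1)/\nu\le\frac14$.

\emph{The length of a stage.} Condition on the history up to the moment when the counter becomes $t$, and on the hidden data with index below $t$. Then $p_t$ is uniform on $P$. Let $E$ be the event of a hit within the next $Q$ queries. If $Q=Q_1:=\lfloor1/(2\rho_0)\rfloor$, then $\Prob[E]\le Q\rho_0\le\frac12$. We claim that if $|P|\ge256$, then $\Prob[E]\le\frac12$ also for
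\[
 Q=Q_2:=\Big\lfloor\frac{\bar\sigma^2\log|P|}{16C_1^2A^2R^2}\Big\rfloor .
\]
Let $\Prob_1$ be the joint law of $p_t$ and the next $Q$ queries, Bernoulli variables, and responses when the counter is frozen and the last term of~\eqref{eq.ideal} is deleted. Nothing changes before the response to the first hit, so $\Prob[E]=\Prob_1[E]$. Let $\Prob_0$ be the corresponding law when $Y_t$ is deleted as well. Under $\Prob_0$, the queries and Bernoulli variables are independent of $p_t$. Each $u$ is within $\frac14$ of at most one point of $P$, so
\[
 \Prob_0[E]\le Q\rho_0/|P|\le(\log|P|)/|P|\le|P|^{-1/2}.
\]
Given $p_t$, the past, and $\zeta$, a response is Gaussian with the same covariance under both laws. By (ii), the means differ by a vector of norm at most $C_1AR$ in the range of that covariance, on which the covariance is at least $\bar\sigma^2/4$. The chain rule for relative entropy gives
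\[
 {\rm KL}(\Prob_1\,\|\,\Prob_0)\le2QC_1^2A^2R^2/\bar\sigma^2\le\tfrac18\log|P| .
\]
Applying the data processing inequality to the indicator of $E$, we obtain
\[
 \tfrac12\Prob_1[E]\log|P|\le{\rm KL}(\Prob_1\,\|\,\Prob_0)+\log2\le\tfrac14\log|P|,
\]
which proves the claim.

\emph{Conclusion.} Let $Q:=\max\{Q_1,Q_2\}$ if $|P|\ge256$, and $Q:=Q_1$ otherwise. In both cases $Q+1$ is at least a positive absolute constant times $1+\bar\sigma^2+\bar\sigma^2R^{-2}\log|P|$. We can thus choose $C_3$ so that $N\le S(Q+1)/4$. Call a stage long if it is never reached or takes at least $Q+1$ queries. Each stage is long with conditional probability at least $\frac12$. By the Azuma--Hoeffding inequality, more than $S/4$ stages are long, except with probability at most $\exp(-S/8)\le\frac14$. In that case the counter is at most $S$ after $N$ queries. So, with probability at least $\frac12$, the two processes agree through the output and the output is $S$-blind.
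\end{proof}

Rescaling now gives a lower bound at each scale $\delta$.

\begin{theorem}\label{th.lower}
There is an absolute constant $C$ with the following property. Suppose that~\eqref{eq.range} holds and $\delta\in[\epsilon/\kappa,1]$. For every algorithm that uses
\[
 N\le C^{-1}\delta T\Big(1+\frac{\sigma^2}{\epsilon^2}\big(1+\delta^2H(\delta r)\big)\Big)
\]
samples, there is an instance satisfying Assumptions~\ref{ass.prob} and~\ref{ass.g} on which its output has $\chi>\epsilon/C$ with probability at least $\frac12$. In this instance $c$ is absent, and $\Zcal$ is defined by $x\in\Xcal$ and linear equalities. If $\delta=1$, one can take $\Zcal=\Xcal\times\R^q$.
\end{theorem}
\begin{proof}
Let $x_\circ$ and $P_\circ$ attain the maximum in~\eqref{eq.H} for $s=\delta r$. Apply the construction with
\[
 R:=\frac1\delta,\qquad\Xcal':=\frac{\Xcal-x_\circ}r,\qquad P:=\frac{P_\circ-x_\circ}{\delta r},\qquad S:=\lfloor\delta T\rfloor,\qquad\bar\sigma:=\frac{\ell\sigma}\epsilon,
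\]
and with $\nu$ as in Lemma~\ref{lem.information}. By~\eqref{eq.range}, $S\ge12$ and $S\ge\delta T/2$. Put $z_1:=(x_\circ,0)$, $\Zcal:=z_1+r\Zcal'$, and
\[
 f(z):=\frac{\epsilon r}\ell\,F\Big(\frac{z-z_1}r\Big),
\]
and let the samples be $(\epsilon/\ell)G$. Assumption~\ref{ass.g} holds by~\eqref{eq.oracle}. By~\eqref{eq.ell} and Lemma~\ref{lem.smooth}, $\nabla f$ is $L$-Lipschitz, $\|\nabla_xf\|\le\epsilon R\le\kappa$, and the initial gap is at most $\epsilon rRS\le\Delta$. So Assumption~\ref{ass.prob} holds.

Suppose that $\chi(z)\le\epsilon/(2\ell)$. By Lemma~\ref{lem.measure}, there is $\hat z\in\Zcal$ within $r$ of $z$ with $\dist(0,\nabla f(\hat z)+\Ncal_\Zcal(\hat z))\le\epsilon/\ell$. In normalized units, $\hat z$ satisfies the hypothesis of Lemma~\ref{lem.landscape} and is within distance $1$ of $z$. Hence $a_S>2$ at $z$. For $C$ large enough, Lemma~\ref{lem.information} therefore shows that the output has $\chi>\epsilon/(2\ell)\ge\epsilon/C$ with probability at least $\frac12$. This holds on average over the hidden data, and so for some choice of them.

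If $\delta=1$, eliminate $u$ by using the objective $F(x,x,v)$ and the samples $(G^x+G^u,G^v)$. This at most doubles the Lipschitz constant of the gradient and the second moment of the bracket in~\eqref{eq.oracle}, and it leaves the white noise unchanged. The gradient in $x$ has norm at most $3A+C_1\le\ell$. Both assumptions thus still hold after rescaling. An algorithm for the new problem can be simulated with queries to~\eqref{eq.oracle}, and a KKT residual of at most $1$ at $(x,v)$ implies the hypothesis of Lemma~\ref{lem.landscape} at $(x,x,v)$. The same argument applies.
\end{proof}

\subsection{Minimax Sample Complexity}

We can now state our main result.

\begin{theorem}\label{th.main}
There is an absolute constant $C$ such that, for every nonempty closed convex $\Xcal\subseteq\R^n$, all positive $L,\Delta,\kappa,\sigma$, and every $\epsilon$ satisfying~\eqref{eq.range}, the function $\Psi$ in~\eqref{eq.law} satisfies
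\[
 N^*(\Xcal,\epsilon/C)\ge C^{-1}\Psi(\epsilon)\qquad\text{and}\qquad N^*(\Xcal,C\epsilon)\le C\log^4(2\kappa/\epsilon)\,\Psi(\epsilon).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{th.upper}. For the lower bound, apply Theorem~\ref{th.lower} with $\delta=1$ and with a $\delta$ that attains at least half of the supremum in~\eqref{eq.law}, and take the larger of the two bounds.
\end{proof}

We say that a family $\{\Xcal_n\}$ with local entropies $H_n$ has \emph{entropy exponent} $\gamma>0$ if there are $\underline a,\overline a>0$ such that $\sup_nH_n(s)\le\overline a\,s^{-\gamma}$ for all $s>0$, and $\sup_nH_n(s)\ge\underline a\,s^{-\gamma}$ for all small $s$.

\begin{corollary}\label{cor.power}
Fix $L,\Delta,\kappa,\sigma$, and let $\{\Xcal_n\}$ have entropy exponent $\gamma$. As $\epsilon\to0$,
\[
 \sup_nN^*(\Xcal_n,\epsilon)=\begin{cases}\Theta(\epsilon^{-4-\gamma})&\text{if }\gamma<3,\\ \Theta(\epsilon^{-1-2\gamma})&\text{if }\gamma>3.\end{cases}
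\]
For $\gamma=3$, the order is between $\epsilon^{-7}$ and $\epsilon^{-7}\log^3(1/\epsilon)$. For $\gamma\le3$, the lower bound holds with no constraint other than $x\in\Xcal_n$.
\end{corollary}
\begin{proof}
Summing a geometric series in~\eqref{eq.parameters} gives $h_j=O(2^{\gamma j}\epsilon^{-\gamma})$. Hence $\Ical=O\big(\epsilon^{-\gamma/3}\sum_{j\le J}2^{j(\gamma/3-1)}\big)$, where $2^J=\Theta(1/\epsilon)$. So $\Ical^3$ is $O(\epsilon^{-\gamma})$ for $\gamma<3$, $O(\epsilon^{-3}\log^3(1/\epsilon))$ for $\gamma=3$, and $O(\epsilon^{3-2\gamma})$ for $\gamma>3$. The upper bounds follow from the first bound on $K$ in Theorem~\ref{th.upper}. The lower bounds follow from Theorem~\ref{th.lower}, with $\delta=1$ if $\gamma\le3$ and $\delta=\epsilon/\kappa$ if $\gamma>3$. Rescaling $\epsilon$ by a constant does not change these orders.
\end{proof}

\subsection{Estimators without Nets}

In two cases the vector $m_k$ can be formed by averaging alone. The first is an ordinary moving average. The second uses different windows in different subspaces.

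\begin{proposition}\label{prop.simple}
Suppose that Assumptions~\ref{ass.prob} and~\ref{ass.g} and condition~\eqref{eq.range} hold. Each of the following variants of Algorithm~\ref{alg.sqp} uses $K=b\lceil T\rceil$ samples and returns $z$ with $\E[\chi(z)]\le227\epsilon$.
\begin{enumerate}
\item[(a)] Take $b:=\lceil\sigma^2\epsilon^{-2}(\sum_{j=0}^\infty2^{-j}h_j^{1/2})^2\rceil$, and let $m_k$ be the mean of the last $\min\{k,b\}$ samples.
\item[(b)] Suppose that $\Pi_0,\dots,\Pi_{J+1}$ are orthogonal projectors that sum to the identity on $\R^n$, and that $\|\Pi_j(x-x')\|\le3s_j$ for all $x,x'\in\Xcal$ and $j\ge1$. Use $h_j:=1+\operatorname{rank}\Pi_j$ in~\eqref{eq.parameters}, and take $m_k^x:=\sum_{j=0}^J\Pi_j\bar g^x_{k,j}$.
\end{enumerate}
In particular, variant (a) attains the optimal order $\epsilon^{-4-\gamma}$ on every family with entropy exponent $\gamma<2$.
\end{proposition}
\begin{proof}
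By Lemma~\ref{lem.descent}, it suffices to show that $\E[\bar\eta]\le40\epsilon$.

In (a), the series converges because $h_j\le1+(2j+3)n\log5$. The iterates in the window lie within $r$ of $z_k$. So the drift is at most $\epsilon$, and~\eqref{eq.white} holds for all $j\ge0$ with window length $\min\{k,b\}$. Apply Lemma~\ref{lem.geometry}(c) to $\bar\xi^{\rm w}$ and let $i\to\infty$. This gives
\[
 \E[\eta_k]\le\epsilon+\frac\sigma{\sqrt{\min\{k,b\}}}\Big(1+12\sum_{j=0}^\infty2^{-j}h_j^{1/2}\Big).
\]
Averaging as in~\eqref{eq.startup} yields $\E[\bar\eta]\le\epsilon+39\epsilon$. For $\gamma<2$ the series is $O(\epsilon^{-\gamma/2})$, which gives the last claim.

In (b), for $x'\in\Xcal\cap\Ball(x_k,r)$,
\[
 |(m_k^x-\nabla_xf(z_k))^T(x'-x_k)|\le\sum_{j=0}^J3s_j\|\Pi_j(\bar g^x_{k,j}-\nabla_xf(z_k))\|+3s_{J+1}\kappa .
\]
The conditional covariance of $\xiw$ is at most $\sigma^2I$, so the $j$th norm has expectation at most $\epsilon t_j+2\sigma\sqrt{h_j/w_{k,j}}$. By~\eqref{eq.balance} and~\eqref{eq.startup}, the expectation of the right side, averaged over $k$, is at most $(3+18+3)r\epsilon$. The block $y$ contributes $4\epsilon$ as before, so $\E[\bar\eta]\le28\epsilon$.
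\end{proof}

\section{Examples}\label{sec.examples}

In this section $L,\Delta,\kappa,\sigma$ are fixed and $\epsilon$ is small. We use two standard estimates. First, $H(s)$ is at most the logarithm of the number of balls of radius $s/4$ needed to cover $\Xcal$, and $H(s)=0$ once $s$ is at least twice the diameter. Second, if $\Xcal$ contains a $k$-dimensional cube of diameter at least $s$, then $H(s)\ge k/8$. Indeed, a greedy choice and Hoeffding's inequality give at least $\exp(k/8)$ vertices at pairwise Hamming distance greater than $k/4$.

\paragraph{Subspaces and cones.} If $\Xcal$ is an affine subspace or a convex cone of dimension $k\ge1$, then $k/8\le H(s)\le k\log5$ for all $s$. Hence $\Ical^3=O(k)$ and $N^*=\Theta(k\epsilon^{-4})$. Nonnegativity constraints alone thus save no samples in the worst case.

\paragraph{Monotone vectors.} Let $\Xcal_n:=\{x:0\le x_1\le\dots\le x_n\le n^{-1/2}\}$. This set represents monotone step functions with values in $[0,1]$ under the $L^2$-norm. The logarithm of its covering number is $O(1/s)$, uniformly in $n$~\cite[Theorem~2.7.5]{vdVW}. It contains the cube $\prod_i[(i-1)n^{-3/2},in^{-3/2}]$ of diameter $1/n$. The entropy exponent is therefore $1$, and $\sup_nN^*=\Theta(\epsilon^{-5})$.

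\paragraph{The simplex.} By Maurey's sampling argument, every point of the probability simplex in $\R^n$ is within $k^{-1/2}$ of an average of $k$ vertices. Hence $H(s)=O(s^{-2}\log n)$ and $\Ical^3=O(\epsilon^{-2}\log n)$. Conversely, form $k$ groups of $l:=\lfloor n/k\rfloor$ coordinates and put mass $1/k$ on one coordinate of each group. A greedy choice gives at least $2^{-k}l^{3k/4}$ such points that differ pairwise in more than $k/4$ groups. So $H(\sqrt{2/k})\ge k(\frac34\log l-\log2)$. It follows that $N^*=\Theta(\epsilon^{-6}\log n)$ for $n\ge\epsilon^{-3}$.

\paragraph{Polyhedra on which ordinary averaging fails.} For $\gamma>0$, put $\beta_i:=i^{-1/2-1/\gamma}$ and $D_\gamma^2:=1+\sum_{i=1}^\infty\beta_i^2$, and let
\begin{equation}\label{eq.pyramid}
 \Xcal_n:=\{x\in\R^{n+1}:0\le[x]_0\le1\ \text{and}\ 0\le[x]_i\le\beta_i[x]_0\text{ for }i=1,\dots,n\},
\end{equation}
where $[x]_i$ denotes a coordinate. This set contains $0$ and has diameter at most $D_\gamma$.

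The family has entropy exponent $\gamma$. For $k\le n$, the face $[x]_0=1$ contains a $k$-dimensional cube of diameter $k^{-1/\gamma}$, which gives the lower estimate. For the upper estimate, choose $k=O(s^{-\gamma})$ with $\sum_{i>k}\beta_i^2\le(s/4)^2$. An $(s/2)$-separated set remains $(s/4)$-separated after projection onto the coordinates $0,\dots,k$, so $H_n(s)\le(k+1)\log9$.

Proposition~\ref{prop.simple}(b) applies to these sets with consecutive blocks of coordinates, where block $j\le J$ ends at the first index $k_j$ with $\sum_{i>k_j}\beta_i^2\le s_j^2$. This gives $h_j=O(s_j^{-\gamma})$. The upper bounds of Corollary~\ref{cor.power} are therefore attained here by giving each coordinate its own window length. Our last result shows that for $\gamma>2$, using the same weights in all coordinates has a cost that grows with the dimension.

\begin{proposition}\label{prop.bias}
Let $\gamma>2$ and $\kappa_M>0$. Consider minimizing $f(x)=[x]_0$ over the set~\eqref{eq.pyramid}, from a point with $[x_1]_0=1$, with independent additive Gaussian noise of covariance $\sigma^2I$. Suppose that a method uses at most $N$ samples and at most $N$ iterations of the form
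\[
 x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=\argmin_{d\,:\,x_k+d\in\Xcal_n}\ m_k^Td+\tfrac12d^TM_kd .
\]
Here $\alpha_k\in[0,1]$, $0\prec M_k\preceq\kappa_MI$, and $m_k$ is a linear combination of samples with deterministic scalar weights that sum to one. There is $C$, depending only on $(\gamma,\sigma,\kappa_M)$, such that if $N\le n^{1-2/\gamma}/C$, then with probability at least $\frac12$ every iterate has $\chi(x_k)\ge\frac12\min\{L,D_\gamma^{-2}\}$.
\end{proposition}
\begin{proof}
One has $m_k=\nabla f+\sigma_k\Xi_k$, where $\Xi_k$ is standard Gaussian and $\sigma_k\ge\sigma/\sqrt N$. Let $\Sigma:=\sum_{i=1}^n\beta_i\ge n^{1/2-1/\gamma}$. Define $p_k$ by $[p_k]_0:=1$ and, for $i\ge1$, by $[p_k]_i:=\beta_i$ if $[\Xi_k]_i<0$ and $[p_k]_i:=0$ otherwise. Then $\|p_k\|\le D_\gamma$, and $-\Xi_k^Tp_k$ has mean $\Sigma/\sqrt{2\pi}$ and variance at most $D_\gamma^2$. By Chebyshev's inequality and a union bound, $-\Xi_k^Tp_k\ge\Sigma/5$ for all $k$, except with probability at most $26D_\gamma^2N/\Sigma^2$. Choose $C$ so that this probability is at most $\frac12$ and $\sigma\sqrt C/5>1+\kappa_MD_\gamma^2$. On the remaining event,
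\[
 (m_k+M_kd_k)^Tp_k\le1-\frac{\sigma\Sigma}{5\sqrt N}+\kappa_MD_\gamma^2<0 .
\]
The vector $p_k$ is a feasible direction at every point of $\Xcal_n$ with $[x]_0<1$. Optimality of $d_k$ thus forces $[x_k+d_k]_0=1$, and all iterates remain on the face $[x]_0=1$.

At a point $x$ of this face, the step $-tx$ with $t:=\min\{1,(LD_\gamma^2)^{-1}\}$ is feasible and has value at most $-t/2$ in~\eqref{prob.d} with the true gradient. Hence $\|\dtrue(x)\|\ge t/2$, which gives the bound on $\chi$.
\end{proof}

Each of the narrow coordinates in~\eqref{eq.pyramid} contributes little to the geometry of the set. The bounds nevertheless convert the noise in each of them into a push on $[x]_0$, and all these pushes have the same sign. The iterates are held on the face where the objective is largest.

\section{Conclusion}\label{sec.conclusion}

Under Assumptions~\ref{ass.prob} and~\ref{ass.g}, and for a fixed merit parameter, we have determined the worst-case sample complexity associated with every closed convex set, up to logarithmic factors and a constant rescaling of the tolerance. The dimension is replaced by a cubic functional of the local entropy. Ordinary gradient averaging is optimal for entropy exponents below two and can fail above two, while the optimal rate itself changes form at exponent three.

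Several questions remain. The worst case in our theorem ranges over additional variables and constraints, and we do not determine the complexity when these are excluded. We also do not know whether the optimal sample count can be attained in polynomial time for every polyhedron, or which functional gives a characterization without logarithmic factors.

\end{document}
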